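# Duality in constrained optimal investment and consumption problems: a bound on the gap, and exact conditions on atomless spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Working in the cone-valued framework of Klein & Rogers (2005), we ask when the dual value function is the conjugate of the primal one. The utility may depend on the state, and need only be measurable, concave and non-decreasing. Under a feasibility condition, Theorem 1 bounds the duality gap by a subsistence cost. This replaces five of the seven conditions that Klein & Rogers put on the utility by a single, weaker, integrability condition. The theorem also gives a second criterion, on the dual side. For an atomless measure, and under two finiteness assumptions, Theorem 2 gives necessary and sufficient conditions on the utility for the gap to vanish in every market, and shows that the constant in the bound cannot be lowered. We apply the results to a model with transaction costs and to power utility with random risk aversion.

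## 1 Introduction.

The duality method replaces a maximisation over consumption plans by a minimisation over price systems, and its central step is to show that no value is lost in the exchange. Kramkov & Schachermayer (1999) did this for incomplete semimartingale markets, and Rogers (2001) for a wide class of constrained problems. Klein & Rogers (2005) allowed consumption to take values in a cone of $\mathbb R^d$, so as to include transaction costs. Their Theorem 1 needs a strictly increasing utility satisfying five further conditions, (U3)–(U7). These comprise uniform Inada conditions, integrable gradients, sublinear growth, and monotonicity of demand in prices.

Other results in this direction also rest on sufficient conditions. For $d=1$, Mostovyi (2015) treats smooth state-dependent Inada utilities, and proves conjugacy, together with existence of optimisers, when the primal and dual value functions are *both* finite everywhere. Bouchard, Touzi & Zeghal (2004) and Larsen & Žitković (2013) allow non-smooth utilities under asymptotic elasticity conditions. For $d>1$, Deelstra, Pham & Touzi (2001) treat non-smooth state-independent utilities under growth conditions. Campi & Owen (2011) and Benedetti & Campi (2012) enlarge the dual domain to finitely additive measures.

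In this paper we keep the market axioms and the dual domain of Klein & Rogers, and determine what is required of the utility. Three conditions appear. Roughly, they say:

- (A) arbitrarily small constant consumption has utility greater than $-\infty$;
- (B) a finite dual objective stays finite when prices are halved;
- (T) a plan of finite utility can be cut down to a bounded one, at the price of a small constant.

Condition (A) is enough by itself, and it follows from (U4) of Klein & Rogers. Condition (B) is enough if (T) holds, or if the market contains every plan of finite cost. When the measure is atomless, and under two finiteness assumptions, there are no other possibilities: *the gap vanishes in every market if and only if (T) holds together with at least one of (A) and (B).* For $d=1$ condition (T) is then automatic, while for $d>1$ it is a real restriction.

The markets which prove necessity satisfy the abstract axioms; we do not claim that they arise from diffusion models. Nor do we discuss attainment of the primal supremum. We also observe that the second of the two conjugacy formulae stated by Klein & Rogers needs an extra assumption on the market, and we supply one.

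Several ideas are borrowed. The combination of a minimax theorem with compactness in measure comes from Kramkov & Schachermayer (1999), and is also the method of Klein & Rogers; see Bukhvalov & Martellotti (2004) and Žitković (2010) for minimax theorems of this type. Condition (B) is a doubling condition of the kind that Kramkov & Schachermayer (1999) derive from asymptotic elasticity. The use of dual finiteness at all scales, and of mixing with a fixed dual element, goes back to Kramkov & Schachermayer (2003). Our counterexamples exploit the escape of dual mass described by Cvitanic, Schachermayer & Wang (2001).

## 2 Two examples and their dual problems

### 2.1 Example 1: transaction costs

**The problem.** In the model of Cvitanic & Karatzas (1996), in the form used by Klein & Rogers, the holdings of cash and stock satisfy

$$
\begin{aligned}
dX^0_t&=r_tX^0_t\,dt+(1-\delta_0)\,dM_t-(1+\delta_1)\,dL_t-c_t\,dt,\\
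dX^1_t&=X^1_t(\sigma_t\,dW_t+\rho_t\,dt)-dM_t+dL_t .
\end{aligned}
$$

Here $0<\delta_0,\delta_1<1$, the processes $r,\rho,\sigma,\sigma^{-1}$ are bounded and previsible, $L$ and $M$ are cumulative purchases and sales, and $c\ge0$. The portfolio must stay in the solvency cone $C=\{\ell\ge0\}$, where

$$\ell(x)=\min\{x^0+(1-\delta_0)x^1,\ x^0+(1+\delta_1)x^1\}.$$

The agent maximises $E[\int_0^TU_t(c_t)\,dt+U_T(X_T)]$.

**The dual problem.** Write $V_t$ and $V_T$ for the convex duals of $U_t$ and $U_T$. The Lagrangian calculation of Klein & Rogers leads to the minimisation of

$$E\Big[\int_0^TV_t(Y^0_t)\,dt+V_T(Y_T)\Big] \tag{1}$$

over the set $\mathcal Y_0(y)$ of processes which start at $y$, stay in the dual cone $C^*$, and solve

$$dY^0_t=Y^0_t(\alpha_t\,dW_t-r_t\,dt),\qquad dY^1_t=Y^1_t\big(\beta_t\,dW_t-(\rho_t+\sigma_t\beta_t)\,dt\big)$$

for some bounded previsible $\alpha,\beta$. To apply their theorem, they extend $U_t$ to a strictly increasing function on $C$, and pass from $\mathcal Y_0(y)$ to a closure. We shall avoid the first step, and under a growth condition the second as well.

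### 2.2 Example 2: random risk aversion

**The problem.** There is one good, and the relative risk aversion $R(s)\in(0,\infty)$ is a measurable function of the state $s$. The utility and its convex dual are

$$U(s,x)=\int_1^x\zeta^{-R(s)}\,d\zeta,\qquad V(s,z)=-1+\int_z^1\zeta^{-1/R(s)}\,d\zeta. \tag{2}$$

In each state $U$ is smooth, strictly concave and satisfies the Inada conditions, so one might expect duality to hold in any market. We shall find, on an atomless space, exactly which $R$ have this property.

## 3 The general result.

Let $(S,\mathcal S,\mu)$ be a finite measure space with $\mu(S)>0$. Functions which agree almost everywhere are identified, and integrals are with respect to $\mu$. Let $C\subset\mathbb R^d$ be a closed convex cone such that $C$ and its dual cone $C^*$ have non-empty interior. They induce orders $\preceq$ and $\preceq^*$. Fix $e\in C$ such that the closed unit ball about $e$ lies in $C$. Then

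$$x\preceq|x|e\quad(x\in\mathbb R^d),\qquad |z|\le e\cdot z\quad(z\in C^*). \tag{3}$$

We write $L^0_C$ for the measurable $C$-valued functions, and use $L^0_{C^*}$ and $L^1_{C^*}$ similarly.

A *market* consists of sets $\mathcal X(x)\subset L^0_C$ for $x\in C$, and $\mathcal Y(y)\subset L^0_{C^*}$ for $y\in C^*$, satisfying the following axioms of Klein & Rogers. In stating them we put

$$\mathcal X=\bigcup_{x\in C}\mathcal X(x),\qquad \pi_y(f)=\sup_{g\in\mathcal Y(y)}\int f\cdot g\quad(f\in L^0_C).$$

**(X1)** Each $\mathcal X(x)$ is convex.

**(X2)** $\mathcal X(\lambda x)=\lambda\mathcal X(x)$ for $\lambda>0$.

**(X3)** If $f\in\mathcal X(x)$, $f'\in L^0_C$ and $f'\preceq f$, then $f'\in\mathcal X(x)$.

**(X4)** $\mathcal X$ contains a constant function with value in $\operatorname{int}C$.

**(Y1)** Each $\mathcal Y(y)$ is non-empty and convex.

**(Y2)** Each $\mathcal Y(y)$ is closed in measure.

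**(XY)** $\pi_y(f)=\inf\{x\cdot y:f\in\mathcal X(x)\}$ for all $f\in\mathcal X$ and $y\in C^*$.

By (X2)–(X4), every bounded element of $L^0_C$ is in $\mathcal X$. In particular $\pi_y(e)<\infty$, so $\mathcal Y(y)$ is bounded in $L^1$ by (3). We call the market *saturated at $y$* if every $f\in L^0_C$ with $\pi_y(f)<\infty$ belongs to $\mathcal X$.

Of the utility $U:S\times C\to[-\infty,\infty)$ we assume throughout only the following.

**(U1)** $U(\cdot,x)$ is measurable for each $x$.

**(U2)** $U(s,\cdot)$ is concave and $\preceq$-non-decreasing for each $s$.

Its dual function $V(s,z)=\sup_{x\in C}\{U(s,x)-x\cdot z\}$ is convex, lower semicontinuous and $\preceq^*$-non-increasing in $z\in C^*$. Fix a countable dense subset $Q$ of $\operatorname{int}C$. Every $x\in C$ is a limit of points $q\in Q$ with $q\succeq x$, so the supremum may be taken over $Q$. Hence $V$ is jointly measurable. We usually suppress $s$.

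A *minorant* for $f\in L^0_C$ is a function $\varphi\in L^1$ with $\varphi\le U(f)$ almost everywhere. Put

$$I(f)=\sup\Big\{\int\varphi:\varphi\text{ is a minorant for }f\Big\},\qquad J(g)=\int V(g),$$

with $\sup\emptyset=-\infty$, and with $J(g)=\infty$ if $V(g)^+\notin L^1$. The functional $I$ is concave and non-decreasing, and equals $\int U(f)$ whenever that integral is defined. The value functions are

$$u(x)=\sup_{f\in\mathcal X(x)}I(f),\qquad v(y)=\inf_{g\in\mathcal Y(y)}J(g).$$

By (XY), the conjugate of $u$ is

$$w(y)\equiv\sup_{x\in C}\,[u(x)-x\cdot y]=\sup_{f\in\mathcal X}\,[I(f)-\pi_y(f)]. \tag{4}$$

The *gap* is $v(y)-w(y)$, and the identity $v=w$ is formula (28) of Klein & Rogers. If $I(f)>-\infty$ and $\int f\cdot g<\infty$, the definition of $V$ shows that $V(g)^-$ is integrable and

$$I(f)\le J(g)+\int f\cdot g. \tag{5}$$

Let $\mathcal X_0$ be the set of $f\in\mathcal X$ such that $f+\lambda e\in\mathcal X$ for all $\lambda>0$. It contains the bounded plans, and equals $\mathcal X$ if $\mathcal X$ is closed under addition. Our feasibility assumption is:

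**(F)** $I(f)>-\infty$ for some $f\in\mathcal X_0$.

Under (F) the *subsistence cost*

$$\xi(y)=\inf\{\pi_y(f):f\in\mathcal X_0,\ I(f)>-\infty\}$$

is finite. We can now state the three conditions of the Introduction. None of them involves the market.

**(A)** $I(\lambda e)>-\infty$ for every $\lambda>0$.

**(B)** If $g\in L^1_{C^*}$ and $J(g)<\infty$, then $J(g/2)<\infty$.

**(T)** Suppose $f\in L^0_C$ and $g\in L^1_{C^*}$ satisfy $I(f)>-\infty$, $J(g)<\infty$ and $\int f\cdot g<\infty$. Then for each $\varepsilon>0$ there is a bounded $f'\in L^0_C$ with $f'\preceq f+\varepsilon e$ and $I(f')>-\infty$.

**Theorem 1.** *Take any market and any utility satisfying (U1), (U2) and (F), and let $y\in C^*$.*

*(i) We have*
$$w(y)\le v(y)\le w(y)+\xi(y). \tag{6}$$
*If $\xi(y)=0$, then $v(y)=w(y)$ and the infimum defining $v(y)$ is attained. Under (A) this is so for every $y$.*

*(ii) Suppose that for every $t>0$ there is $g\in\mathcal Y(y)$ with $J(tg)<\infty$. If the market is saturated at $y$, or if (T) holds, then $v(y)=w(y)$.*

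**Theorem 2.** *Let $\mu$ be atomless and let $U$ satisfy (U1) and (U2). Suppose that $I(\lambda e)>-\infty$ for some $\lambda>0$, and that $J(g)<\infty$ for some $g\in L^1_{C^*}$.*

*(a) The identity $v(y)=w(y)$ holds in every market and for every $y\in C^*$ if and only if $U$ satisfies (T) and at least one of (A) and (B).*

*(b) It holds in every market, for every $y$ at which the market is saturated, if and only if $U$ satisfies at least one of (A) and (B).*

*(c) If (A) and (B) both fail, then for any $\theta<1$ and $N<\infty$ there is a market, saturated at some $y\in\operatorname{int}C^*$, in which $v(y)$ and $w(y)$ are finite and*
$$v(y)-w(y)\ge\max\{N,\ \theta\,\xi(y)\}.$$

**Remark: earlier results.** Condition (U4) of Klein & Rogers requires $\inf_sU(s,\lambda x_*)>-\infty$ for all $\lambda>0$ and some $x_*\in\operatorname{int}C$. This implies (A). So Theorem 1(i) contains their formula (28) and their dual attainment result, without (U3), (U5), (U6), (U7), strict monotonicity or dual finiteness.

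The abstract setting of Mostovyi (2015, Theorem 3.2) becomes a market, saturated at each $y>0$ and with $\mathcal X_0=\mathcal X$, once a strictly positive primal element is taken as numéraire. If $u>-\infty$ on $(0,\infty)$, part (i) applies. If $v<\infty$ on $(0,\infty)$ and $u\not\equiv-\infty$, part (ii) applies. Thus *either* of his two finiteness conditions gives $v=w$ on $(0,\infty)$, with no smoothness or Inada condition.

**Remark: condition (T).** It follows from (A), on taking $f'=\varepsilon e$. It also holds if $d=1$ and $I(\lambda e)>-\infty$ for some $\lambda$, on taking $f'=\min(f,\lambda e)$.

It does not follow from (B). Take Lebesgue measure on $(0,1)$, $C=\mathbb R^2_+$, $e=(1,1)$ and
$$U(s,x)=-s^{-1}(1-x_1-sx_2)^+.$$
Then $I(e)=0$ and $V\le0$, so (B) holds. The plan $f(s)=(0,1/s)$ has $I(f)=0$, but every bounded $f'\preceq f+e/2$ has $I(f')=-\infty$. So (T) fails, with $g=0$. Parts (a) and (b) of Theorem 2 therefore describe different classes of utilities.

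### 3.1 Proof of Theorem 1

We use two published results.

**Minimax Theorem** (Kneser (1952)). *Let $K$ be a non-empty compact convex subset of a Hausdorff locally convex space, and $Z$ a non-empty convex set. If $\Lambda:K\times Z\to\mathbb R$ is affine in each variable and continuous in the first, then $\sup_K\inf_Z\Lambda=\inf_Z\sup_K\Lambda$.*

**Compactness Theorem** (Buhvalov & Lozanovskii (1973); Žitković (2010), Theorem 3.1). *Suppose a family of convex sets, each closed in measure, lies in one ball of $L^1(\mu;\mathbb R^m)$ and has the finite intersection property. Then its intersection is non-empty.*

Žitković states this for non-negative scalar functions. The form above follows by working on $2m$ copies of $S$, and replacing each set $K$ by the set of non-negative pairs $(h,h')$ with $h-h'\in K$ and with $L^1$ norm at most a fixed large constant.

We also need two propositions, which are proved in the Appendix.

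**Proposition 1.** *Let $\varphi_0$ be a minorant for $f_0\in L^0_C$. There are $f_j\in L^0_C$ with minorants $\varphi_j$, and constants $\lambda_j$, for $j\ge1$, such that $f_j\preceq f_0+\lambda_je$ and, almost everywhere,*
$$V(z)=\sup_{j\ge0}\,(\varphi_j-f_j\cdot z)\qquad\text{for all }z\in C^*.$$

If $g\in L^1_{C^*}$ and $\int f_0\cdot g<\infty$, monotone convergence then gives

$$J_n(g)\equiv\int\max_{0\le j\le n}(\varphi_j-f_j\cdot g)\ \uparrow\ J(g). \tag{7}$$

**Proposition 2.** *Let $D\subset L^1_{C^*}$ be non-empty, convex and bounded in $L^1$. Suppose that $D$ is closed in measure, or contains a function with values in $\operatorname{int}C^*$. Then there are $\bar g\in D$, a measurable field $\Pi(s)$ of orthogonal projections and a measurable $\kappa:S\to(0,\infty)$ with the following properties. For each $g\in D$ we have $\Pi g=g$ almost everywhere; and almost everywhere $|\Pi x|\le\kappa\,x\cdot\bar g$ for all $x\in C$.*

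**Proof of Theorem 1(i).** The first inequality of (6) follows from (4) and (5). For the second we may suppose $w(y)<\infty$. Take any $f_0\in\mathcal X_0$ having a minorant $\varphi_0$, and apply Proposition 1.

Let $\Delta_n$ be the set of $\alpha\in L^\infty(\mu;\mathbb R^{n+1})$ with $\alpha_j\ge0$ and $\sum_j\alpha_j=1$. It is convex and weak\* compact. On $\Delta_n\times\mathcal Y(y)$ define

$$\Lambda(\alpha,g)=\int\sum_{j=0}^n\alpha_j(\varphi_j-f_j\cdot g).$$

Each $\varphi_j-f_j\cdot g$ is integrable, so $\Lambda$ is weak\* continuous in $\alpha$, and $\sup_\alpha\Lambda(\alpha,g)=J_n(g)$.

For fixed $\alpha$, the plan $f=\sum\alpha_jf_j$ is dominated by $f_0+\lambda e$ for some $\lambda$, and so lies in $\mathcal X$. By concavity it has the minorant $\sum\alpha_j\varphi_j$. Thus
$$\inf_g\Lambda(\alpha,g)\le I(f)-\pi_y(f)\le w(y),$$
and the Minimax Theorem gives $\inf_{\mathcal Y(y)}J_n\le w(y)$.

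It follows that the sets

$$K_n=\Big\{g\in\mathcal Y(y):J_n(g)+\int f_0\cdot g\le w(y)+\pi_y(f_0)+\frac1n\Big\}$$

are non-empty. They are convex and decreasing. The integrand $\max_{j\le n}(\varphi_j-f_j\cdot g)+f_0\cdot g$ is continuous in the value of $g$ and is at least $\varphi_0$. So by Fatou's lemma and (Y2), $K_n$ is closed in measure.

The Compactness Theorem provides $g\in\bigcap_nK_n$, and (7) gives $J(g)\le w(y)+\pi_y(f_0)$. Taking the infimum over $f_0$ proves (6).

Now let $\xi(y)=0$. For attainment we may suppose $v(y)<\infty$. The closures in measure of the convex sets $\{g\in\mathcal Y(y):J(g)\le v(y)+1/n\}$ have a common point $\hat g\in\mathcal Y(y)$. If $f\in\mathcal X_0$ has a minorant $\varphi$, then $V(g)+f\cdot g\ge\varphi$ for all $g$, and Fatou's lemma gives

$$J(\hat g)+\int f\cdot\hat g\le v(y)+\pi_y(f).$$

Hence $J(\hat g)\le v(y)+\xi(y)=v(y)$. Finally, under (A) we have $\xi(y)\le\lambda\pi_y(e)$ for every $\lambda>0$. $\square$

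For part (ii) we apply compactness on the primal side instead. The plans need not be bounded in measure, because some directions may cost nothing, and this is why the projection $\Pi$ is needed.

**Lemma 1.** *Let $D$ be as in Proposition 2, and put $\pi(f)=\sup_{g\in D}\int f\cdot g$. Suppose that some $f_0\in L^0_C$ has $I(f_0)>-\infty$ and $\pi(f_0)<\infty$, and that for each $t>0$ some $\gamma\in D$ has $J(t\gamma)<\infty$. Then*

$$\inf_DJ=\sup\{I(f)-\pi(f):f\in L^0_C,\ \pi(f)<\infty\}.$$

**Proof.** For $\lambda>0$ put
$$\bar w(\lambda)=\sup\{I(f)-\lambda\pi(f):f\in L^0_C,\ \pi(f)<\infty\}.$$
By (5), $\bar w(\lambda)\le J(\lambda\gamma)$ for every $\gamma\in D$. So $\bar w$ is finite on $(0,\infty)$, and $\bar w(1)\le\inf_DJ<\infty$. Being convex, $\bar w$ is continuous. It is therefore enough to show that $\bar w(1-t)\ge c$ whenever $0<t<1$ and $c<\inf_DJ$.

Choose $\gamma\in D$ with $J(t\gamma)<\infty$, so that $V(t\gamma)\in L^1$. Let $H$ be the convex set of pairs $(f,\varphi)$ in which $\pi(f)<\infty$ and $\varphi$ is a minorant for $f$. To each pair attach the integrable function

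$$\psi=V(t\gamma)+t\,f\cdot\gamma-\varphi\ \ge0,$$

and for $g\in D$ put

$$\Phi(f,\varphi;g)=\int\varphi-\int f\cdot\big(t\gamma+(1-t)g\big)=J(t\gamma)-\int\psi-(1-t)\int f\cdot g.$$

Choosing in each state the best of the first $n+1$ pairs of Proposition 1 produces an element of $H$. So by (7),
$$\sup_H\Phi(\,\cdot\,;g)\ge J\big(t\gamma+(1-t)g\big)\ge\inf_DJ.$$

Let $F\subset D$ be finite, and apply the Minimax Theorem to $-\Phi$, with $K$ the convex hull of $F\cup\{\bar g\}$. It shows that the convex set $H_F$ of pairs in $H$ satisfying

$$\int\psi+(1-t)\int f\cdot g\le\Gamma\equiv J(t\gamma)-c\qquad\text{for all }g\in F\cup\{\bar g\} \tag{8}$$

is non-empty.

Let $K_F$ be the closure in measure of $\{(\kappa^{-1}\Pi f,\psi):(f,\varphi)\in H_F\}$. These sets are convex, and decrease as $F$ increases. By (8) with $g=\bar g$, Proposition 2 and Fatou's lemma, they lie in one ball of $L^1$. Hence they have a common point, which we write as $(\kappa^{-1}p,\hat\psi)$.

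Given $g\in D$, take $F=\{g\}$ and a sequence $(f^n,\varphi^n)$ in $H_F$ with $\Pi f^n\to p$ and $\psi^n\to\hat\psi$ almost everywhere. Then $0\le f^n\cdot g=\Pi f^n\cdot g\to p\cdot g$. By Fatou's lemma,

$$\int\hat\psi+(1-t)\int p\cdot g\le\Gamma\qquad\text{for all }g\in D. \tag{9}$$

It remains to turn $p$ into a plan. Fix one such sequence and $\varepsilon>0$. Let $n(s)$ be the first index at which $|\Pi f^n-p|\le\varepsilon$ and $\psi^n\le\hat\psi+\varepsilon$ in state $s$, and set $f(s)=f^{n(s)}(s)$. Then $f\in L^0_C$, and it has the minorant $V(t\gamma)-\hat\psi-\varepsilon$. Also $f\cdot g=\Pi f\cdot g\le p\cdot g+\varepsilon|g|$ for $g\in D$. By (9) we conclude that $\pi(f)<\infty$ and

$$I(f)-(1-t)\pi(f)\ \ge\ J(t\gamma)-\Gamma-\varepsilon\big(\mu(S)+\pi(e)\big)\ =\ c-\varepsilon\big(\mu(S)+\pi(e)\big).$$

Letting $\varepsilon\downarrow0$ gives $\bar w(1-t)\ge c$. $\square$

**Proof of Theorem 1(ii).** By Lemma 1 with $D=\mathcal Y(y)$, it suffices to show that $w(y)\ge\int\varphi-\pi_y(f)$ whenever $\pi_y(f)<\infty$ and $\varphi$ is a minorant for $f$. In a market saturated at $y$, this is immediate from (4).

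Suppose instead that (T) holds. Some $g\in\mathcal Y(y)$ has $J(g)<\infty$, and $\int f\cdot g<\infty$. So for each $\varepsilon>0$ there is a bounded $f'\preceq f+\varepsilon e$ in $L^0_C$ with a minorant $\varphi'$. The plan equal to $f$ on $\{|f|\le n\}$ and to $f'$ elsewhere is bounded, hence in $\mathcal X$, and it is dominated by $f+\varepsilon e$. Therefore

$$w(y)\ge\int_{\{|f|\le n\}}\varphi+\int_{\{|f|>n\}}\varphi'-\pi_y(f)-\varepsilon\pi_y(e).$$

Let $n\to\infty$ and then $\varepsilon\downarrow0$. $\square$

### 3.2 Proof of Theorem 2

**Sufficiency.** Every market satisfies (F), because $\lambda e\in\mathcal X_0$. Under (A), apply Theorem 1(i). Suppose that (B) holds. If $v(y)=\infty$, then $w(y)=\infty$ by (6). Otherwise some $g\in\mathcal Y(y)$ has $J(g)<\infty$, and repeated use of (B) gives $J(tg)<\infty$ for all $t>0$. Now Theorem 1(ii) applies. This proves the "if" statements in (a) and (b).

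**Building markets.** Let $D\subset L^1_{C^*}$ be non-empty, convex, bounded in $L^1$ and closed in measure, and put $\pi(f)=\sup_{g\in D}\int f\cdot g$. Let $\mathcal L$ be either $L^0_C$ or the set of its bounded elements. Define

$$\mathcal Y(y)=(e\cdot y)D,\qquad\mathcal X(x)=\{f\in\mathcal L:\pi(f)<\infty,\ \pi(f)e\preceq x\}. \tag{10}$$

Conditions (X1)–(X4) hold because $\pi$ is sublinear and monotone, and because order intervals of $C$ are bounded. Conditions (Y1) and (Y2) are clear. For $f\in\mathcal X$ we have $\{x:f\in\mathcal X(x)\}=\pi(f)e+C$, which gives (XY).

Fix $y\in\operatorname{int}C^*$ with $e\cdot y=1$. Then $\mathcal Y(y)=D$ and $\pi_y=\pi$. If $\mathcal L=L^0_C$, the market is saturated at $y$.

The following two propositions are proved in the Appendix. The first will stand in for a gradient of $U$.

**Proposition 3.** *For each $a>0$ there is a measurable $z:S\to C^*$ with $e\cdot z=1$, such that $U(s,x)\le U(s,ae)$ whenever $x\in C$ and $x\cdot z(s)<a$.*

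**Proposition 4.** *Let $\mu$ be atomless, and let $k,k':S\to[0,\infty]$ be measurable with infinite integrals. There are disjoint sets $B_1,B_2,\dots$, and sets $E_n\downarrow\emptyset$ disjoint from every $B_m$, such that $\int_{B_n}k=\int_{E_n}k'=\infty$ for all $n$.*

**Proof of (c).** Since (A) fails, $a^*=\inf\{\lambda>0:I(\lambda e)>-\infty\}$ lies in $(0,\infty)$. Choose $0<a<a^*<b$ and $\eta\in(0,1)$ with $a/b-\eta>\max(\theta,0)$.

Since (B) fails, there is $\gamma_0\in L^1_{C^*}$ for which $t^*=\inf\{t>0:J(t\gamma_0)<\infty\}$ lies in $[1/2,1]$. Let $\gamma=t\gamma_0$ with $t^*<t<t^*/(1-\eta)$. Then

$$J(\gamma)<\infty,\qquad J\big((1-\eta)\gamma\big)=\infty .$$

Apply Proposition 4 to $k=U(ae)^-$ and $k'=V((1-\eta)\gamma)^+$. Since $\int_{B_n}k=\infty$, there are functions $h_n$ vanishing off $B_n$ with $0\le h_n\le k/n$ and $\int h_n=1$. With $z$ from Proposition 3 and a constant $M>0$, let

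$$D=\Big\{\gamma+\sum_nc_n\big(Mh_nz-\gamma1_{E_n}\big):\ c_n\ge0,\ \sum_nc_n\le1\Big\}.$$

This is a convex subset of $L^1_{C^*}$, and its elements satisfy

$$\int e\cdot g\le\int e\cdot\gamma+M\sum_nc_n. \tag{11}$$

Any sequence of coefficient vectors has a subsequence converging coordinatewise to another admissible vector. In each state only finitely many of the functions $Mh_nz-\gamma1_{E_n}$ are non-zero, so the corresponding elements of $D$ converge pointwise. Hence $D$ is closed in measure. We use the market (10) with $\mathcal L=L^0_C$.

*An upper bound for $w(y)$.* Let $f\in\mathcal X$ have a minorant $\varphi$. On $\{f\cdot z<a\}$ we have $\varphi\le U(ae)$, and so $h_n\le k/n\le\varphi^-/n$ there. Consequently

$$\int h_n\,f\cdot z\ \ge\ a\Big(1-\frac1n\int\varphi^-\Big)\ \longrightarrow\ a.$$

Since $\gamma\in D$, the function $f\cdot\gamma$ is integrable, and $\int_{E_n}f\cdot\gamma\to0$. Testing $f$ against the element of $D$ with $c_n=1$ and letting $n\to\infty$, we get $\pi(f)\ge\int f\cdot\gamma+Ma$. By (4) and (5),

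$$w(y)\le J(\gamma)-Ma. \tag{12}$$

*A lower bound for $v(y)$.* Let $g\in D$. If $\sum_nc_n>\eta$, then $\sum_{n\le m}c_n\ge\eta$ for some $m$, and $g\preceq^*(1-\eta)\gamma$ on $E_m$. Since $\int_{E_m}k'=\infty$, this forces $J(g)=\infty$. So only elements with $\sum_nc_n\le\eta$ matter. For these, (5) with $f=be$ and (11) yield

$$v(y)\ge I(be)-b\int e\cdot\gamma-\eta bM. \tag{13}$$

Both values are finite, since $-\infty<w(y)\le v(y)\le J(\gamma)<\infty$. By (12) and (13), the gap is at least $M(a-\eta b)$ minus a constant independent of $M$. By (11), $\xi(y)\le\pi(be)\le bM+b\int e\cdot\gamma$. Taking $M$ large proves (c).

This also completes (b), and shows that (A) or (B) is necessary in (a).

**Necessity of (T).** Suppose (T) fails. Then there are $f\in L^0_C$, $\gamma\in L^1_{C^*}$ and $\varepsilon>0$ with $I(f)>-\infty$, $J(\gamma)<\infty$ and $\int f\cdot\gamma<\infty$, such that

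$$I(f')=-\infty\quad\text{for every bounded }f'\in L^0_C\text{ with }f'\preceq f+2\varepsilon e. \tag{14}$$

In $L^2(\mu;\mathbb R^d)$ consider the convex sets

$$G=\{f':f'\preceq f+\varepsilon e\},\qquad G_n=\{f'\in L^0_C:|f'|\le n,\ I(f')>-n\}.$$

The set $G$ is closed. We consider only those $n$ large enough that $G_n$ contains the constant $\lambda e$ of the hypothesis.

We claim that the closure of $G_n$ does not meet $G$. Otherwise there are $f^i\in G_n$ converging almost everywhere to some $f'\in G$. Choose minorants $\varphi^i$ for $f^i$ with $\int\varphi^i>-n$. They are bounded above by the integrable function $V(\gamma)+n|\gamma|$, so $\varphi=\limsup_i\varphi^i$ is integrable by Fatou's lemma. In almost every state $f^i\preceq f'+\varepsilon e$ for large $i$. Thus $\varphi$ is a minorant for the bounded plan $f'+\varepsilon e$, contradicting (14).

The closure of $G_n$ is weakly compact, so there is $z_n\in L^2$ with

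$$\sup_{f'\in G}\int f'\cdot z_n<\inf_{f'\in G_n}\int f'\cdot z_n .$$

As $G$ contains $-x1_A$ for all $x\in C$ and $A\in\mathcal S$, the function $z_n$ is $C^*$-valued. It is non-zero, and we normalise it by $\int e\cdot z_n=1$. The set $G$ also contains $(f+\varepsilon e)1_{\{|f|\le m\}}$ for every $m$. Writing $b_n=\int f\cdot z_n$, monotone convergence gives

$$\int f'\cdot z_n\ge b_n+\varepsilon\qquad(f'\in G_n). \tag{15}$$

Taking $f'=\lambda e$ shows that $0\le b_n\le\lambda$. Passing to a subsequence, we may suppose that all the $b_n$ lie in an interval $[b,b+\varepsilon/2]$.

Let $D$ be the closure in measure of the convex hull of the functions $\gamma+Mz_n$. By Fatou's lemma it is bounded in $L^1$, and

$$\pi(f')=\int f'\cdot\gamma+M\sup_n\int f'\cdot z_n\qquad(f'\in L^0_C).$$

Use the market (10) in which $\mathcal L$ consists of the bounded plans. Every $f'\in\mathcal L$ with $I(f')>-\infty$ lies in $G_n$ for large $n$. So (4), (5) and (15) give
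$$w(y)\le J(\gamma)-M(b+\varepsilon).$$
On the other hand, (5) applied to $f$ itself gives
$$v(y)\ge I(f)-\pi(f)\ge I(f)-\int f\cdot\gamma-M(b+\varepsilon/2).$$
For large $M$ we obtain $w(y)<v(y)\le J(\gamma)<\infty$. This completes the proof of Theorem 2. $\square$

### 3.3 Two corollaries

Klein & Rogers also state, as their formula (29), the inverse relation

$$u(x)=\inf_{y\in C^*}\,[v(y)+x\cdot y]. \tag{16}$$

Their axioms do not make $u$ concave, and (16) can fail under all of their hypotheses. For instance, let $S$ be a point of mass one, $C=\mathbb R^2_+$ and $U(x)=\sqrt{x_1}+\sqrt{x_2}$. Let $\mathcal X(x)$ be $\{f:0\preceq f\preceq x\}$ if $x_1=x_2$, and $\{0\}$ otherwise. Let $\mathcal Y(y)=\{g\in\mathbb R^2_+:g_1+g_2\le y_1+y_2\}$. This is a market. Here $u(2,1)=0$, whereas $v(y)+(2,1)\cdot y\ge u(1,1)=2$ for all $y\in C^*$.

It is enough to assume that portfolios can be pooled.

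**Corollary 1.** *Assume (F). Suppose that every $\mathcal X(x)$ is non-empty, that $\mathcal X(x)+\mathcal X(x')\subset\mathcal X(x+x')$ for all $x,x'\in C$, and that $v=w$ on $\operatorname{int}C^*$. Then (16) holds at every interior point of $\{u>-\infty\}$. Under (A), it holds on all of $\operatorname{int}C$.*

**Proof.** The inequality $\le$ follows from $w\le v$. By (X3) each $\mathcal X(x)$ contains $0$, so $u$ is non-decreasing. By (X2) and pooling it is concave.

Let $x$ be an interior point of $\{u>-\infty\}$; we may suppose $u(x)<\infty$. Then $u$ has a supergradient $y$ at $x$. By monotonicity $y\in C^*$, and $w(y)=u(x)-x\cdot y$. For $y'\in\operatorname{int}C^*$ we have $v(y+y')=w(y+y')\le w(y)$, and letting $y'\to0$ proves (16).

Finally, let (A) hold and take $x_1$ with $e\in\mathcal X(x_1)$. If $x\in\operatorname{int}C$, then $\lambda x_1\preceq x$ for small $\lambda>0$, and so $u(x)\ge I(\lambda e)>-\infty$. $\square$

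The second corollary allows the dual domain to be made smaller.

**Corollary 2.** *Assume (F). Let $D\subset\mathcal Y(y)$ be convex, contain a function with values in $\operatorname{int}C^*$, and satisfy $\sup_{g\in D}\int f\cdot g=\pi_y(f)$ for all $f\in L^0_C$. If for each $t>0$ some $g\in D$ has $J(tg)<\infty$, then $v(y)=\inf_DJ$.*

**Proof.** By Lemma 1 and (5),
$$\inf_DJ=\sup\{I(f)-\pi_y(f):\pi_y(f)<\infty\}\le v(y).$$
The reverse inequality holds because $D\subset\mathcal Y(y)$. $\square$

## 4 The examples completed.

### 4.1 Example 1: transaction costs

Take $S=[0,T]\times\Omega$ with the optional $\sigma$-field, and $\mu=(\mathrm{Leb}+\delta_T)\times P$, where $\delta_T$ is the unit mass at $T$. Let $\mathcal X(x)$ consist of those $f\in L^0_C$ with $f_t\preceq(c_t,0)$ for $t<T$ and $f_T\preceq X_T$, for some admissible strategy starting at $x$. Let $\mathcal Y(y)$ be the closure in measure of the $C^*$-valued processes dominated by elements of $\mathcal Y_0(y)$. For the verification of the market axioms we rely on Klein & Rogers (2005, Section 4.2); it does not involve the utility.

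Suppose that $U_t(c)$ is measurable in $t$, concave and non-decreasing in $c$, and that $\int_0^TU_t(c)^-dt<\infty$ for every $c>0$. Suppose that $U_T$ is concave, $\preceq$-non-decreasing and finite on $\operatorname{int}C$. Define

$$U((t,\omega),x)=U_t(\ell(x))\quad(t<T),\qquad U((T,\omega),x)=U_T(x).$$

This utility is not strictly increasing, since $\ell$ vanishes on the boundary of $C$. But it satisfies (U1), (U2) and (A), with $e$ a multiple of $(1,0)$.

Since $\ell(x)=\max\{c:(c,0)\preceq x\}$, the function $u$ is the value of the original problem. For $z\in C^*$ we have $x\cdot z\ge\ell(x)z^0$, with equality when $x=(c,0)$. So $V((t,\omega),z)=V_t(z^0)$ for $t<T$, and $J$ is exactly (1). Theorem 1(i) now gives

$$\sup_{x\in C}\,[u(x)-x\cdot y]=\min_{Y\in\mathcal Y(y)}E\Big[\int_0^TV_t(Y^0_t)\,dt+V_T(Y_T)\Big]\qquad(y\in C^*).$$

Suppose in addition that $y\in\operatorname{int}C^*$, and that $U_t(c)\le K(1+c^p)$ and $U_T(x)\le K(1+|x|^p)$ for some constants $K$ and $p\in(0,1)$. We check the hypotheses of Corollary 2 for $D=\mathcal Y_0(y)$.

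This set is convex, since the coefficients $\alpha,\beta$ of a mixture are weighted averages of those of its components. By Fatou's lemma, it gives the same $\pi_y$ as $\mathcal Y(y)$. The choice $\alpha=\beta=(r-\rho)/\sigma$ gives an element $Y=Zy$ with values in $\operatorname{int}C^*$, where $Z$ is a stochastic exponential with bounded coefficients. For each $\lambda>0$, the growth condition bounds $V(\lambda Y)$ by a constant multiple of $1+Z^{-p/(1-p)}$, which is $\mu$-integrable.

So under these additional assumptions, the minimum above equals the infimum of (1) over $\mathcal Y_0(y)$ itself.

### 4.2 Example 2: random risk aversion

Let $\mu$ be atomless, $C=\mathbb R_+$ and $e=1$. For the utility (2) we have $U(1)=0$ and $V(1)=-1$, so Theorem 2 applies, and (T) is automatic. We show that *$v=w$ in every market if and only if*

$$\int\exp(cR)<\infty\ \text{ for all }c>0,\qquad\text{or}\qquad\operatorname{ess\,inf}R>0. \tag{17}$$

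For $0<\lambda<1/2$ we have $\lambda(2\lambda)^{-R}\le-U(\lambda)\le\lambda^{-R}$. Hence (A) is equivalent to the first alternative in (17). It remains to show that (B) is equivalent to the second.

Suppose $R\ge r>0$. For $z>0$,

$$V(z/2)-V(z)=\int_{z/2}^z\zeta^{-1/R}\,d\zeta .$$

If $z\ge1/2$, this is at most $4^{1/r}z$. If $z<1/2$, it equals $2^{1/R-1}\int_z^{2z}\zeta^{-1/R}d\zeta$, which is at most $2^{1/r}(V(z)+1)$. Thus (B) holds.

Suppose instead that $\operatorname{ess\,inf}R=0$. Choose disjoint sets $A_n$ of positive measure, for $n\ge1$, with $R\le1/(n+1)$ on $A_n$. On $A_n$ the function $V+1$ maps $(0,1]$ onto $[0,\infty)$, and a change of variable gives

$$V(z/2)+1\ge2^{1/R-1}\big(V(z)+1\big)\ge2^n\big(V(z)+1\big)\qquad(0<z\le1).$$

Define $g\in(0,1]$ by $V(g)+1=2^{-n}/\mu(A_n)$ on $A_n$, and $g=1$ elsewhere. Then $J(g)<\infty=J(g/2)$, so (B) fails. This proves the criterion (17).

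In particular, a lognormal $R$ satisfies neither alternative. For this smooth, strictly concave Inada utility, Theorem 2(c) produces saturated markets with finite values and arbitrarily large gaps.

## 5 Appendix: Proofs of the propositions.

**Proof of Proposition 1.** For $q\in Q$ and $m\in\mathbb N$, define a pair $(f,\varphi)$ to be $(q,U(q))$ on $\{|U(q)|\le m\}$ and $(f_0,\varphi_0)$ elsewhere. Then $\varphi$ is a minorant for $f$, and $f\preceq f_0+|q|e$ by (3). Enumerate these pairs as $(f_j,\varphi_j)$, $j\ge1$.

Almost everywhere, each $\varphi_j-f_j\cdot z$ is at most $V(z)$. Conversely, in each state every finite number $U(q)-q\cdot z$ occurs among them, and $V(z)$ is the supremum of these numbers. $\square$

**Proof of Proposition 2.** If some $\bar g\in D$ has values in $\operatorname{int}C^*$, let $\Pi$ be the identity and $1/\kappa$ the distance from $\bar g$ to the boundary of $C^*$. For non-zero $x\in C$ we have $\bar g-x/(\kappa|x|)\in C^*$, and pairing with $x$ gives the bound.

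Otherwise $D$ is closed in measure. For finite $F\subset D$ put

$$m(F)=\int\dim\operatorname{span}\{g(s):g\in F\}\,\mu(ds)\le d\,\mu(S).$$

Choose increasing finite sets $F_n$ with $m(F_n)\to\sup_Fm(F)$. List their union as $g_1,g_2,\dots$, allowing repetitions, and let $\Pi(s)$ be the orthogonal projection onto the span of all the $g_j(s)$. If some $g\in D$ had $\Pi g\ne g$ on a set of positive measure, then $\lim_nm(F_n\cup\{g\})$ would exceed the supremum. So $\Pi g=g$ almost everywhere.

The series $\bar g=\sum_j2^{-j}g_j$ converges in $L^1$ and almost everywhere. Its sum is a limit of convex combinations of the $g_j$, and so lies in $D$. For $x\in C$ we have $0\le x\cdot g_j\le2^j\,x\cdot\bar g$.

The Gram–Schmidt procedure gives an orthonormal basis of the range of $\Pi(s)$ of the form $\sum_j\beta_{ij}(s)g_j(s)$. The coefficients are measurable, and only finitely many are non-zero in each state. Hence $\Pi$ is measurable, and we may take $\kappa=1+\sum_{i,j}2^j|\beta_{ij}|$. $\square$

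**Proof of Proposition 3.** The set $Z_0=\{z\in C^*:e\cdot z=1\}$ is non-empty, compact and convex. For each $s$, the set

$$O(s)=\{x\in C:U(s,x)>U(s,ae)\}$$

is convex, omits $ae$, and satisfies $O(s)+C\subset O(s)$. If it is non-empty, separation gives $z\ne0$ with $x\cdot z\ge ae\cdot z$ on $O(s)$. The inclusion $O(s)+C\subset O(s)$ forces $z\in C^*$, and we may scale $z$ into $Z_0$.

Writing $Q=\{q_1,q_2,\dots\}$, it follows that the compact convex sets

$$Z_m(s)=\{z\in Z_0:q_i\cdot z\ge a\text{ for all }i\le m\text{ with }q_i\in O(s)\}$$

are non-empty. They decrease in $m$. For fixed $m$, the map $s\mapsto Z_m(s)$ takes finitely many values, each on a measurable set. So its point of least norm is measurable in $s$. As $m\to\infty$ these points converge to the point $z(s)$ of least norm in $\bigcap_mZ_m(s)$, which is therefore measurable.

Any $x\in O(s)$ is a limit of points $q\in Q$ with $q\succeq x$, and these belong to $O(s)$. Hence $x\cdot z(s)\ge a$. $\square$

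**Proof of Proposition 4.** We first show that a set $A$ with $\int_Ak=\infty$ contains infinitely many disjoint sets with the same property. If $A\cap\{k=\infty\}$ has positive measure, divide it into infinitely many sets of positive measure. If not, $k\,d\mu$ is an atomless, $\sigma$-finite, infinite measure on $A$. Then $A$ contains infinitely many disjoint sets of $k\,d\mu$-measure one, which we collect into infinitely many infinite families.

In particular, $S$ can be partitioned into two sets, on each of which $k$ has infinite integral. On at least one of them $k'$ has infinite integral. In that one choose disjoint sets $E'_m$ with $\int_{E'_m}k'=\infty$, and put $E_n=\bigcup_{m\ge n}E'_m$. In the other choose the sets $B_n$. $\square$

## References

BENEDETTI, G. and CAMPI, L. (2012), Multivariate utility maximization with proportional transaction costs and random endowment, *SIAM Journal on Control and Optimization* **50**, 1283–1308.

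BOUCHARD, B., TOUZI, N. and ZEGHAL, A. (2004), Dual formulation of the utility maximization problem: the case of nonsmooth utility, *Annals of Applied Probability* **14**, 678–717.

BUHVALOV, A. V. and LOZANOVSKII, G. Ja. (1973), Sets closed in measure in spaces of measurable functions, *Doklady Akademii Nauk SSSR* **212**, 1273–1275.

BUKHVALOV, A. V. and MARTELLOTTI, A. (2004), On minimax theorems for sets closed in measure, *Vladikavkazskii Matematicheskii Zhurnal* **6**(1), 29–36.

CAMPI, L. and OWEN, M. P. (2011), Multivariate utility maximization with proportional transaction costs, *Finance and Stochastics* **15**, 461–499.

CVITANIC, J. and KARATZAS, I. (1996), Hedging and portfolio optimization under transaction costs: a martingale approach, *Mathematical Finance* **6**, 133–165.

CVITANIC, J., SCHACHERMAYER, W. and WANG, H. (2001), Utility maximization in incomplete markets with random endowment, *Finance and Stochastics* **5**, 259–272.

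DEELSTRA, G., PHAM, H. and TOUZI, N. (2001), Dual formulation of the utility maximization problem under transaction costs, *Annals of Applied Probability* **11**, 1353–1383.

KLEIN, I. and ROGERS, L. C. G. (2005), Duality in constrained optimal investment and consumption problems: a synopsis. Preprint. All our comments and numbering refer to this text; see also *Mathematical Finance* **17** (2007), 225–247.

KNESER, H. (1952), Sur un théorème fondamental de la théorie des jeux, *Comptes Rendus de l'Académie des Sciences de Paris* **234**, 2418–2420.

KRAMKOV, D. and SCHACHERMAYER, W. (1999), The asymptotic elasticity of utility functions and optimal investment in incomplete markets, *Annals of Applied Probability* **9**, 904–950.

KRAMKOV, D. and SCHACHERMAYER, W. (2003), Necessary and sufficient conditions in the problem of optimal investment in incomplete markets, *Annals of Applied Probability* **13**, 1504–1516.

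LARSEN, K. and ŽITKOVIĆ, G. (2013), On utility maximization under convex portfolio constraints, *Annals of Applied Probability* **23**, 665–692.

MOSTOVYI, O. (2015), Necessary and sufficient conditions in the problem of optimal investment with intermediate consumption, *Finance and Stochastics* **19**, 135–159.

ROGERS, L. C. G. (2001), Duality in constrained optimal investment and consumption problems: a synthesis, *Paris-Princeton Lectures on Mathematical Finance 2002, Lecture Notes in Mathematics* **1814**, 95–131.

ŽITKOVIĆ, G. (2010), Convex compactness and its applications, *Mathematics and Financial Economics* **3**, 1–12.
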